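# Federated Training of Selective State Space Models: The Architecture-Aware Round Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** With arbitrarily heterogeneous clients, black-box federated methods need order $\epsilon^{-2}$ communication rounds to find an $\epsilon$-stationary point. Existing analyses of selective state space models (SSMs) use the architecture to evaluate the constants in such rates. We show that the architecture also changes the exponent. For a stable selective SSM of any fixed depth with memory length $\tau$, trained on token sequences, $\widetilde O(\tau^{1/3}\epsilon^{-4/3})$ rounds suffice. The client distributions are arbitrary, and the server receives only one aggregated gradient and one scalar per round. It uses them to reweight synthetic token windows, on which it then trains. We prove a lower bound that matches in both $\tau$ and $\epsilon$, up to logarithms, even for randomized protocols that know the model and make many local gradient queries. The server's computation is exponential in $\tau$. We show that this is unavoidable when the loss can only be evaluated pointwise.

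## 1 Introduction

Selective SSMs such as Mamba [2] process a sequence through a recurrence whose coefficients depend on the input. If every transition coefficient is at most $\rho<1$, the model forgets on the time scale $\tau=1/(1-\rho)$, however long the sequence is.

Piaseczny, Shisher, Wang and Brinton [1] recently analyzed federated training of these models. They bound gradients and smoothness in terms of $\rho$ and the weight norms, and deduce guarantees for FedAvg [3] and FedProx [4]. Their heterogeneity term is a total variation distance between laws of whole sequences, and they report that it saturates in experiments.

**Research Gap.** In that analysis the architecture is known to the analyst, but the algorithm does not use it. The bound on the squared gradient norm after $T$ rounds never falls below order $LF_0/T$, where $L$ is the smoothness constant and $F_0$ is the initial loss gap. This is the rate of gradient descent on a generic smooth function. A real server knows more, because it can run the model on any string it likes. Only the frequencies of strings in the clients' data are hidden from it. This leads to the following question:

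> ***Can a server that knows the architecture train a selective SSM in fewer rounds than every architecture-agnostic method, and what is the best possible rate?***

**Contributions.** We determine the rate up to logarithmic factors.

- **A faster rate under arbitrary heterogeneity.** For end-to-end training at any fixed depth, we obtain squared stationarity $\widetilde O(LF_0\sqrt{\tau}/T^{3/2})$ (Theorem 4.5). There is no assumption on the data, and the bound does not grow with the sequence length. Mini-batch gradients suffice.
- **A matching lower bound.** The same rate is necessary for two clients and a single selective layer followed by a smooth head (Theorem 4.8). Polynomially many exact local gradient steps do not improve it.
- **A separation from agnostic methods.** In the same model class, agnostic methods cannot beat $LF_0/T$, even when $\tau=2$. Neither can methods that evaluate the loss on subexponentially many synthetic inputs (Theorem 4.9).

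## 2 Related Work

**State Space Models.** Stability gives length-independent bounds on generalization [5] and on gradients [1]. Approximation by finite windows goes back to Boyd and Chua [6], and Miller and Hardt [7] prove it for gradients of stable recurrent networks. Theorem 4.3 adapts this idea to deep selective layers.

**Round and Oracle Complexity.** The black-box complexity of smooth nonconvex optimization is $\Theta(\epsilon^{-2})$ [8], and distributed versions appear in [9]. Higher-order smoothness lowers the unconstrained first-order complexity only to $\epsilon^{-7/4}$ or $\epsilon^{-5/3}$ [10]. With constraints, the $\epsilon^{-2}$ barrier persists [11]. These lower bounds hide the loss function from the algorithm, so our rate does not contradict them. Our lower bound uses a chain in the style of [8], divided between two clients as in [12]. The new requirement is that the chain be a mixture of a small, publicly known family of smooth losses.

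**Surrogates and Synthetic Data.** Gradient-corrected surrogates come from DANE [13] and proxy methods [14], whose guarantees assume that a fixed proxy resembles the objective. Jiang, Mokhtari and Patitucci [15] learn a quadratic surrogate online. They need $O(P^{1/4}\epsilon^{-13/8})$ gradients in dimension $P$, assuming a Lipschitz Hessian. We follow their idea of learning the surrogate online, but learn a data distribution in place of a matrix.

The closest federated algorithm is FedLAP-DP [16], in which clients fit synthetic samples by gradient matching and the server trains on them in a trust region. Dorn [17] predicts gradients by identifying the coefficients of a mixture of known losses. Reweighting a finite data universe is familiar from differential privacy [18, 19], and reweighting a known dictionary from preconditioning [20]. Our update is the exponentiated gradient rule [21]. To our knowledge, neither the $\epsilon^{-4/3}$ round bound nor its optimality was known.

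## 3 System Model

**State Space Model.** Tokens belong to a vocabulary $\mathcal V$ of size $V\ge2$. Each token $v$ has a fixed input vector $x(v)$, for example its one-hot encoding. Given tokens $v_1,v_2,\dots$, set $x_t^{(1)}=x(v_t)$. Layer $q\le Q$ starts from $h_0^{(q)}=0$ and computes

$$
h_t^{(q)}=a^{(q)}(W,x_t^{(q)})\odot h_{t-1}^{(q)}+b^{(q)}(W,x_t^{(q)}),\qquad
x_t^{(q+1)}=o^{(q)}(W,x_t^{(q)},h_t^{(q)}). \tag{1}
$$

Here $W\in\mathbb R^P$ collects all parameters, and the maps $a,b,o$ are twice continuously differentiable. The layer studied in [1] is

$$
\Delta=\operatorname{Softplus}(W_\Delta x),\quad a=\exp(A\Delta^\top),\quad b=(W_Bx)(\Delta\odot x)^\top,\quad o=h^\top W_Cx. \tag{2}
$$

Form (1) also allows residual connections, output gates and smooth normalization.

The output is $y_t=x_t^{(Q+1)}$, and the token loss $\ell(W,y_t;v_{t+1})$ is twice continuously differentiable in $(W,y_t)$. Its direct dependence on $W$ allows a trainable head. For a string $c$ of length at least two, $\ell_c(W)$ denotes the loss on its last token after the model has read the others from the zero state. Vectors, states and parameter tuples carry the Euclidean norm.

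**Distributed Optimization Environment.** Client $k\le K$ has an arbitrary distribution $\mathcal P_k$ on $\mathcal V^{S+1}$ and a weight $p_k>0$, with $\sum_kp_k=1$. The objectives are

$$
\mathcal L^S(W;v_{1:S+1})=\frac1S\sum_{t=1}^S\ell_{v_{1:t+1}}(W),\qquad \mathcal L_k=\mathbb E_{\mathcal P_k}\mathcal L^S,\qquad f=\sum_kp_k\mathcal L_k .
$$

Training takes place in a compact convex set $\mathcal W$, such as a box of stable weights. We enforce this constraint by projection, whereas [1] assumes that the iterates stay in a stable region. With $N_{\mathcal W}$ the normal cone, define

$$
\mathfrak s(W,g)=\operatorname{dist}\big(0,\ g+N_{\mathcal W}(W)\big),\qquad \mathfrak s_f(W)=\mathfrak s(W,\nabla f(W)).
$$

The function $\mathfrak s$ is 1-Lipschitz in $g$, and $\mathfrak s_f=\|\nabla f\|$ at interior points. We write $f^*=\min_{\mathcal W}f$ and fix a positive bound $F_0\ge f(W^0)-f^*$.

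## 4 Theoretical Analysis

We first show that the objective is nearly a mixture of the losses of short strings. We then optimize such mixtures, and finally prove that the resulting rate is optimal. Complete proofs are in Appendices A–C.

### 4.1 Window Bound for Selective SSMs

**Definition 4.1 (Memory length).** The model is *stable with memory length* $\tau=1/(1-\rho)$ if every entry of every transition $a^{(q)}(W,x_t^{(q)})$ has absolute value at most $\rho<1$, for all $W\in\mathcal W$ and all strings.

**Assumption 4.2 (Regularity).** The model is stable with memory length $\tau$. For every string $c$, the gradient $\nabla\ell_c$ is $L$-Lipschitz and has norm at most $G$ on $\mathcal W$.

For layers (2), the token-wise estimates of [1] give values of $L$ and $G$ that do not depend on $S$. Any smaller valid constants may be used.

Let $\Lambda\ge2$ bound the state norms and the operator norms of the first two derivatives of $a,b,o,\ell$. The derivative bounds are taken over $\mathcal W$ times the convex hulls of the inputs and states that can occur. Since $\|h_t\|\le\tau\sup\|b\|$, induction over the layers shows that $\Lambda$ can be chosen finite and independent of $S$. It enters our rates only through a logarithm.

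**Theorem 4.3 (Window bound).** *There is an absolute constant $C_0$ such that, in a stable model, any two strings $c,c'$ that share their last $m+1\ge2$ tokens satisfy*

$$
\sup_{W\in\mathcal W}\|\nabla\ell_c(W)-\nabla\ell_{c'}(W)\|\le(\Lambda\tau)^{C_0Q}e^{-m/(2\tau)} .
$$

*Discussion.* Up to a small error, the data enter the gradient only through a distribution on about $V^{m+1}$ windows, with $m=\widetilde O(\tau)$. That distribution has relative entropy $\widetilde O(\tau)$ with respect to the uniform one.

### 4.2 Convergence Analysis

The server holds a finite pool $\mathcal C$ of strings and a prior $\nu_0$ on it. For a distribution $\nu$ on $\mathcal C$, put $f_\nu=\sum_c\nu(c)\ell_c$.

After each broadcast, the clients return an aggregated gradient $g_r$. After every broadcast but the first, they also return an aggregated loss difference $d_r$. We call the replies *$\sigma$-accurate* if, for all $r$,

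$$
\|g_r-\nabla f(W^r)\|\le\sigma,\qquad |d_{r+1}-f(W^{r+1})+f(W^r)|\le\sigma s ,
$$

where $s$ is the radius defined below. The errors may be adversarial.

**Algorithm 1 (Window reweighting).** Given $\epsilon>0$ and $T$, set

$$
s=\frac{64F_0}{\epsilon T},\qquad \lambda=\frac\epsilon2,\qquad \eta=\min\{1/L,\ s/\lambda\}.
$$

Broadcast $W^0$ and receive $g_0$. Then, for $r=0,\dots,T-1$:

1. Form the surrogate $\phi_r(W)=f_{\nu_r}(W)+\langle g_r-\nabla f_{\nu_r}(W^r),W-W^r\rangle$.
2. Starting at $U_0=W^r$, iterate $U_{j+1}=\Pi_{\mathcal W}(U_j-\eta\nabla\phi_r(U_j))$. After each step, apply these tests in order.
   - If $\|U_{j+1}-W^r\|\ge s$, stop and let $W^{r+1}$ be the point of $[U_j,U_{j+1}]$ at distance $s$ from $W^r$. The round is *long*.
   - If $\|U_{j+1}-U_j\|\le\eta\lambda/2$, stop and let $W^{r+1}=U_{j+1}$. The round is *short*.
3. Broadcast $W^{r+1}$, receive $(g_{r+1},d_{r+1})$, and compute the prediction error
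$$
e_r=\Big(g_{r+1}-\nabla\phi_r(W^{r+1}),\ \frac{d_{r+1}-\phi_r(W^{r+1})+\phi_r(W^r)}s\Big).
$$
4. Update $\nu_{r+1}(c)\propto\nu_r(c)\exp\big(\langle e_r,z_r(\ell_c)\rangle/(2L^2s^2)\big)$, where for any differentiable function $\psi$,
$$
z_r(\psi)=\Big(\nabla\psi(W^{r+1})-\nabla\psi(W^r),\ \frac{\psi(W^{r+1})-\psi(W^r)-\langle\nabla\psi(W^r),W^{r+1}-W^r\rangle}s\Big).
$$

Return the iterate $\widehat W$ that minimizes $\mathfrak s(W^r,g_r)$ over $0\le r\le T$.

**Theorem 4.4 (Convergence with a general pool).** *Let each $\ell_c$ with $c\in\mathcal C$ be $L$-smooth on $\mathcal W$, and let the replies be $\sigma$-accurate with $\sigma=2^{-11}\epsilon$. Suppose that some distribution $\mu$ on $\mathcal C$ satisfies $\mathrm{KL}(\mu\|\nu_0)\le\mathcal H$ and*

$$
\|\nabla(f-f_\mu)(W)-\nabla(f-f_\mu)(W')\|\le\sigma\quad\text{for all }W,W'\in\mathcal W\text{ with }\|W-W'\|\le s. \tag{3}
$$

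*If $T^{3/2}\ge2^{14}\sqrt{\mathcal H}\,LF_0/\epsilon^2$, then $\mathfrak s_f(\widehat W)\le\epsilon$.*

The distribution $\mu$ need not be known. The pool can therefore be any public corpus of which some reweighting satisfies (3). For a stable SSM, one pool works for all data.

**Theorem 4.5 (Convergence for selective SSMs).** *Under Assumption 4.2, let*

$$
m=\min\Big\{S,\ \Big\lceil2\tau\log\big(2+2^{12}(\Lambda\tau)^{C_0Q}/\epsilon\big)\Big\rceil\Big\}.
$$

*Run Algorithm 1 with the uniform prior on all strings of lengths $2,\dots,m+1$, with $2^{-11}\epsilon$-accurate replies, and with*

$$
T=\Big\lceil\big((m+2)\log V\big)^{1/3}\Big(\frac{2^{14}LF_0}{\epsilon^2}\Big)^{2/3}\Big\rceil .
$$

*Then $\mathfrak s_f(\widehat W)\le\epsilon$ for every number of clients and all client distributions.*

*Proof sketch and discussion.* A round in which the surrogate predicts badly moves $\nu_r$ toward the true window distribution in relative entropy. That distribution is the same at every parameter value, so the progress is kept as the model moves. The average prediction error is therefore $O(Ls\sqrt{\mathcal H/T}+\sigma)$. A long round with an accurate prediction lowers the loss by order $\epsilon s$. Balancing $F_0/(sT)$ against $Ls\sqrt{\mathcal H/T}$ gives the theorem.

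The result improves on $LF_0/\epsilon^2$ rounds once that number exceeds a constant multiple of $m\log V$. No heterogeneity term appears, because the server only uses aggregates. Theorem 4.4 also quantifies the value of a good prior: $(m+2)\log V$ may be replaced by the relative entropy of the pooled window distribution with respect to that prior.

**Corollary 4.6 (Mini-batch gradients).** *With probability at least $1-\delta$, the guarantee of Theorem 4.5 can be attained in the same number of rounds from*

$$
O\Big(\Big(\frac{GLF_0}{\epsilon^3}+\frac{G^2}{\epsilon^2}\Big)\log\frac{2T}\delta+KT\Big)
$$

*sampled sequences in total.*

**Corollary 4.7 (Global convergence under a PL condition).** *Suppose also that $\mathfrak s_f(W)^2\ge2\alpha(f(W)-f^*)$ on $\mathcal W$, where $0<\alpha\le L$. For $0<\epsilon_f\le F_0/2$, restarts of Algorithm 1 with exact replies reach $f-f^*\le\epsilon_f$ in*

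$$
O\big((m\log V)^{1/3}(L/\alpha)^{2/3}\log(F_0/\epsilon_f)\big)
$$

*rounds, where $m$ is evaluated at $\epsilon=\sqrt{\alpha\epsilon_f}$.*

For comparison, the black-box complexity under this Polyak–Łojasiewicz (PL) condition is linear in $L/\alpha$ [22].

### 4.3 Lower Bounds

In each of the $T$ rounds of a *local-oracle protocol*, client $k$ adaptively evaluates $(\mathcal L_k,\nabla\mathcal L_k)$ exactly at up to $E$ points of $\mathcal W$. This is its only access to the data. All queries and answers become public when the round ends. The protocol may use shared randomness and unlimited computation, and may output any point $\widehat W\in\mathcal W$.

The protocol is *architecture-aware* if it is also given the complete model and loss, so that only the $\mathcal P_k$ are hidden. This class contains Algorithm 1 with exact replies. It also contains projected FedAvg and FedProx with exact local gradients.

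**Theorem 4.8 (Architecture-aware lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $1\le J\le T$, $S\ge2J$ and $E\ge1$ be integers. There is a single layer (2) with one-hot inputs and a smooth head, with all parameters trainable, that satisfies Assumption 4.2 with $\tau\le2J$ and $V,\Lambda\le(2ET)^C$. For this model there is a random pair of client distributions, with a common initial gap bound $F_0$, on which every architecture-aware local-oracle protocol has*

$$
\mathfrak s_f(\widehat W)^2\ge c\,\frac{LF_0\sqrt J}{T^{3/2}}
$$

*with probability at least $3/4$. The right-hand side is at least $(2ET)^{-C}$.*

*Proof sketch and discussion.* We hide a chain of order $T$ links, of which one is revealed per round, and split it into $J$ segments. A Hadamard expansion writes each segment as an average of public smooth losses, at the price of shrinking it by a factor of order $\sqrt{T/J}$. Each token names one of these losses. The SSM retains one token from each segment, so all segments act at once.

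On these instances $m\log V=O(J\log^2(2ET))$. The upper and lower bounds on squared stationarity therefore differ by $O(\log(2ET))$. Projected gradient descent covers the case in which both $\tau$ and $S$ exceed $T$. For fixed depth, polynomial vocabulary size, polynomially many local queries, and $\tau,S\ge2$, the worst-case rate is thus

$$
\widetilde\Theta\bigg(\frac{LF_0}T\sqrt{\frac{\min\{\tau,S,T\}}T}\bigg).
$$

The lower bound only uses the layer's ability to record which tokens have appeared. Uniform causal attention, $y_t=t^{-1}\sum_{j\le t}x_j$, does this over the whole context, with a threshold of order $1/S$. For that architecture the same proof applies with $J=\min\{T,\lfloor S/2\rfloor\}$. Its worst-case round complexity grows with the context length, while that of a stable SSM stops growing at the memory length.

**Theorem 4.9 (Limited access to the model).** *Let $J,T,E\ge1$ and $S\ge2J$. Suppose a local-oracle protocol knows the layers but accesses the token loss only through at most $2^{J-3}$ additional evaluations of its value and gradient. There is a random two-client instance, with one layer (2), $\tau\le2J$ and $V=2J$, that satisfies Assumption 4.2 and on which*

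$$
\mathfrak s_f(\widehat W)^2\ge cLF_0/T
$$

*with probability at least $1/2$. Each client holds a single sequence.*

*Discussion.* The case $J=1$ covers architecture-agnostic methods. It includes their stochastic versions, because sampling from one sequence is exact. For large $J$, the theorem shows that a general method based on evaluating the loss must do exponentially much work to improve on $1/T$.

## 5 Conclusion

Knowledge of the architecture reduces the round complexity of training a stable selective SSM from $\epsilon^{-2}$ to $\widetilde\Theta(\tau^{1/3}\epsilon^{-4/3})$, whenever the latter is smaller and the sequences are longer than the memory.

The result concerns communication. The universal pool has $V^{O(m)}$ strings, which is polynomial in $1/\epsilon$ for a fixed model but impractical at realistic memory lengths. We report no experiments. The lower bound uses a constructed head and a vocabulary of polynomial size, and it does not apply to protocols that reveal individual samples. Whether the standard softmax head permits a faster rate or a cheaper server remains open.

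## References

[1] A. Piaseczny, M. K. C. Shisher, S. Wang, C. G. Brinton. Distributed learning with selective state space models: Architecture-aware convergence analysis. arXiv:2610.02659, 2026.

[2] A. Gu, T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. COLM, 2024.

[3] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[4] T. Li et al. Federated optimization in heterogeneous networks. MLSys, 2020.

[5] A. Honarpisheh, M. Bozdag, O. Camps, M. Sznaier. Generalization error analysis for selective state-space models through the lens of attention. NeurIPS, 2025.

[6] S. Boyd, L. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. IEEE Trans. Circuits Syst., 1985.

[7] J. Miller, M. Hardt. Stable recurrent models. ICLR, 2019.

[8] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

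[9] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.

[10] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

[11] The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.

[12] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[13] O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.

[14] B. Woodworth, K. Mishchenko, F. Bach. Two losses are better than one: Faster optimization using a cheaper proxy. ICML, 2023.

[15] R. Jiang, A. Mokhtari, F. Patitucci. Improved complexity for smooth nonconvex optimization: A two-level online learning approach with quasi-Newton methods. arXiv:2412.02175, 2024.

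[16] H.-P. Wang, D. Chen, R. Kerkouche, M. Fritz. FedLAP-DP: Federated learning by sharing differentially private loss approximations. arXiv:2302.01068, 2023.

[17] Y. Dorn. The query complexity of unknown sparse gradient residuals. arXiv:2611.16638, 2026.

[18] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

[19] J. Ullman. Private multiplicative weights beyond linear queries. PODS, 2015.

[20] A. Jambulapati et al. Structured semidefinite programming for recovering structured preconditioners. NeurIPS, 2023.

[21] J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. Inf. Comput., 1997.

[22] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. COLT, 2023.

[23] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

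[24] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

# Appendix

## A Selective SSM Window Bound Proof

**Proof of Theorem 4.3:** Fix $W\in\mathcal W$ and a unit direction in $\mathbb R^P$. A dot denotes the total derivative in that direction. Run the model on both strings, and index time so that their $m$ common input tokens occupy $t=1,\dots,m$. Primes mark the second run, and $\delta z=z-z'$. We write $\lesssim$ for inequality up to a factor $(\Lambda\tau)^C$ with $C$ absolute.

Set $\varrho=(1+\rho)/2=1-1/(2\tau)\ge1/2$. Since $\sum_{j\ge0}(\rho/\varrho)^j\le2\tau$, nonnegative sequences obey

$$
\alpha_t\le\rho\alpha_{t-1}+R\varrho^t\ \ (t\ge1)\quad\Longrightarrow\quad\alpha_t\le(\alpha_0+2\tau R)\varrho^t. \tag{4}
$$

Let $\psi(W,z)$ be any of the maps $a,b,o,\ell$. The chain rule and the mean value inequality give

$$
\|\dot\psi\|\le\Lambda(1+\|\dot z\|),\qquad\|\delta\psi\|\le\Lambda\|\delta z\|,\qquad\|\delta\dot\psi\|\le\Lambda(1+\|\dot z\|)\|\delta z\|+\Lambda\|\delta\dot z\|. \tag{5}
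$$

Let $B_q$ be one plus the maximum of $\|\dot x_t^{(q)}\|$ over both runs and all times, including times $t\le0$. Put

$$
X_q=1+\max_{1\le t\le m}\varrho^{-t}\|\delta x_t^{(q)}\|,\qquad Y_q=\max_{1\le t\le m}\varrho^{-t}\|\delta\dot x_t^{(q)}\|,\qquad Z_q=B_qX_q+Y_q .
$$

Then $Z_1=1$. Consider layer $q$ and omit its superscript. Differentiating (1) gives

$$
\dot h_t=a_t\odot\dot h_{t-1}+\dot a_t\odot h_{t-1}+\dot b_t .
$$

By (5) and a geometric sum, $\|\dot h_t\|\lesssim B_q$ at all times in both runs. The differences satisfy

$$
\begin{aligned}
\delta h_t&=a_t\odot\delta h_{t-1}+\delta a_t\odot h'_{t-1}+\delta b_t,\\
\delta\dot h_t&=a_t\odot\delta\dot h_{t-1}+\delta a_t\odot\dot h'_{t-1}+\delta\dot a_t\odot h_{t-1}+\dot a'_t\odot\delta h_{t-1}+\delta\dot b_t .
\end{aligned}
$$

Initially $\|\delta h_0\|\le2\Lambda$ and $\|\delta\dot h_0\|\lesssim B_q$. Apply (4) and (5) to the first recurrence and then to the second. This gives

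$$
\|\delta h_t\|\lesssim X_q\varrho^t,\qquad\|\delta\dot h_t\|\lesssim Z_q\varrho^t\qquad(0\le t\le m).
$$

Applying (5) to $o$ now yields $B_{q+1}\lesssim B_q$, $X_{q+1}\lesssim X_q$ and $Y_{q+1}\lesssim Z_q$. Hence $Z_{q+1}\lesssim Z_q$, and $Z_{Q+1}\le(\Lambda\tau)^{CQ}$.

Finally, (5) applied to the loss gives $|\dot\ell_c-\dot\ell_{c'}|\le\Lambda Z_{Q+1}\varrho^m$. The direction was arbitrary and $\varrho\le e^{-1/(2\tau)}$, which proves the claim. ∎

## B Convergence of Window Reweighting

### B.1 Auxiliary Lemmas

**Lemma B.1 (Inner loop).** *Step 2 terminates, and $\phi_r(W^{r+1})\le\phi_r(W^r)$. In a long round, $\phi_r$ decreases by at least $\lambda s/8$. In a short round, $\mathfrak s(W^{r+1},\nabla\phi_r(W^{r+1}))\le\lambda$.*

**Proof of Lemma B.1:** The function $\phi_r$ is $L$-smooth. Write $u=U_{j+1}-U_j$. Optimality of the projection gives

$$
-u/\eta-\nabla\phi_r(U_j)\in N_{\mathcal W}(U_{j+1}).
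$$

It follows that $\mathfrak s(U_{j+1},\nabla\phi_r(U_{j+1}))\le(L+1/\eta)\|u\|\le2\|u\|/\eta$. This proves the claim for short rounds.

The same inclusion gives $\langle\nabla\phi_r(U_j),u\rangle\le-\|u\|^2/\eta$. Since $\eta\le1/L$,

$$
\phi_r(U_j+tu)\le\phi_r(U_j)-\frac{t\|u\|^2}{2\eta}\qquad(0\le t\le1).
$$

Thus no full or partial step increases $\phi_r$. Every step before the last decreases it by at least $\eta\lambda^2/8$. Within distance $s$ of $W^r$, it can decrease by at most $\|g_r\|s+Ls^2/2$. Hence the loop terminates.

A full or partial step with $\|u\|>\eta\lambda/2$ decreases $\phi_r$ by at least $\lambda/4$ times the distance travelled. In a long round the path has length at least $s$. Only its last step can have $\|u\|\le\eta\lambda/2$, and such a step has length at most $s/2$. The total decrease is therefore at least $\lambda s/8$. ∎

**Lemma B.2 (Prediction error).** *Under the hypotheses of Theorem 4.4,*

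$$
\bar e:=\frac1T\sum_{r<T}\|e_r\|\le2Ls\sqrt{\mathcal H/T}+9\sigma .
$$

**Proof of Lemma B.2:** We use the relative entropy argument of [21]. The map $z_r$ is linear in its argument. Since $\|W^{r+1}-W^r\|\le s$, smoothness gives $\|z_r(\ell_c)\|\le Z:=\sqrt2Ls$. Define

$$
\hat z_r=\Big(g_{r+1}-g_r,\ \frac{d_{r+1}-\langle g_r,W^{r+1}-W^r\rangle}s\Big),\qquad e_r^\circ=z_r(f_\mu)-z_r(f_{\nu_r}).
$$

The definition of $\phi_r$ shows that $e_r=\hat z_r-z_r(f_{\nu_r})$. Accuracy of the replies gives $\|\hat z_r-z_r(f)\|\le2\sqrt2\sigma$. Condition (3), integrated along $[W^r,W^{r+1}]$ for the last coordinate, gives $\|z_r(f-f_\mu)\|\le\sqrt2\sigma$. Therefore $\|e_r-e_r^\circ\|\le3\sqrt2\sigma$.

Let $X(c)=\langle e_r,z_r(\ell_c)\rangle/Z^2$, so that $|X(c)|\le\|e_r\|/Z$. By the update rule and Hoeffding's lemma,

$$
\begin{aligned}
\mathrm{KL}(\mu\|\nu_r)-\mathrm{KL}(\mu\|\nu_{r+1})&=\mathbb E_\mu X-\log\mathbb E_{\nu_r}e^X\\
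&\ge\frac{\langle e_r,e_r^\circ\rangle}{Z^2}-\frac{\|e_r\|^2}{2Z^2}
=\frac{\|e_r^\circ\|^2-\|e_r-e_r^\circ\|^2}{2Z^2}.
\end{aligned}
$$

Summing over $r$ gives $\sum_r\|e_r^\circ\|^2\le2Z^2\mathcal H+18T\sigma^2$. By the Cauchy–Schwarz and triangle inequalities,

$$
\bar e\le Z\sqrt{2\mathcal H/T}+6\sqrt2\sigma\le2Ls\sqrt{\mathcal H/T}+9\sigma. \qquad ∎
$$

### B.2 Proofs of the Convergence Theorems

**Proof of Theorem 4.4:** The choices of $s$, $T$ and $\sigma$ give

$$
2Ls\sqrt{\mathcal H/T}=\frac{128LF_0\sqrt{\mathcal H}}{\epsilon T^{3/2}}\le\frac\epsilon{128},\qquad10\sigma\le\frac\epsilon{128}.
$$

By Lemma B.2, $\bar e+\sigma\le\epsilon/64$. The last coordinate of $e_r$ and the accuracy of $d_{r+1}$ imply

$$
f(W^{r+1})-f(W^r)\le\phi_r(W^{r+1})-\phi_r(W^r)+s(\|e_r\|+\sigma).
$$

Let $T_{\rm long}$ be the number of long rounds. Summing over $r$ and applying Lemma B.1 gives

$$
T_{\rm long}\,\frac{\epsilon s}{16}\le F_0+\frac{sT\epsilon}{64}=\frac{sT\epsilon}{32}.
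$$

At least $T/2$ rounds are therefore short. One of them has $\|e_r\|\le2\bar e\le\epsilon/32$. For this round, Lemma B.1 and the first coordinate of $e_r$ give $\mathfrak s(W^{r+1},g_{r+1})\le\epsilon/2+\epsilon/32$. By the output rule,

$$
\mathfrak s_f(\widehat W)\le\epsilon/2+\epsilon/32+\sigma\le\epsilon. \qquad ∎
$$

**Proof of Theorem 4.5:** Draw a sequence from $\sum_kp_k\mathcal P_k$ and an independent uniform position $t\le S$. Let $\mu$ be the law of the last $\min\{t,m\}+1$ tokens of $v_{1:t+1}$.

If $m=S$, then $f_\mu=f$. Otherwise, Theorem 4.3 gives $\sup_{\mathcal W}\|\nabla f-\nabla f_\mu\|\le2^{-12}\epsilon=\sigma/2$. Condition (3) holds in both cases. The pool has at most $V^{m+2}$ elements, so $\mathrm{KL}(\mu\|\nu_0)\le(m+2)\log V$. Theorem 4.4 now applies. ∎

### B.3 Proofs of the Corollaries

**Proof of Corollary 4.6:** We use the recursive estimator of [23] and the following inequality [24, Theorem 3.5]. If a martingale in a Hilbert space starts at zero and its increments have norms at most $c_i$, then its norm ever reaches $t$ with probability at most $2\exp(-t^2/(2\sum_ic_i^2))$.

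In a batch of size $n$, client $k$ draws $\lceil p_kn\rceil$ fresh sequences, and the client means are averaged with weights $p_k$. If the sampled quantity has norm at most $R$, the batch contributes at most $4R^2/n$ to $\sum_ic_i^2$. Put $\iota=\log(2T/\delta)$ and $n_0=CG^2\iota/\epsilon^2$, with $C$ a large absolute constant.

Suppose first that $Ls>G$. Estimate both replies directly from a batch of size $n_0$ in every round. Sample gradients are bounded by $G$, and sample loss differences by $Gs$. A union bound shows that all replies are $\sigma$-accurate with probability at least $1-\delta$.

Now suppose that $Ls\le G$. Put $j_0=\lfloor G/(Ls)\rfloor\ge G/(2Ls)$ and $n_1=Cj_0L^2s^2\iota/\epsilon^2$. In each round, estimate $z_r(f)$ by $(\tilde z_1,\tilde z_2)$ from a batch of size $n_1$. Each sample has norm at most $\sqrt2Ls$. Set

$$
g_{r+1}=g_r+\tilde z_1,\qquad d_{r+1}=\langle g_r,W^{r+1}-W^r\rangle+s\tilde z_2 .
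$$

Whenever $j_0$ divides $r$, including $r=0$, use instead a direct estimate of $g_r$ from a batch of size $n_0$.

Between direct estimates, the gradient error is a martingale, because each batch is drawn after its evaluation points are fixed. It satisfies

$$
\sum_ic_i^2\le\frac{4G^2}{n_0}+\frac{8j_0L^2s^2}{n_1}=\frac{12\epsilon^2}{C\iota}.
$$

With probability at least $1-\delta$, every gradient error and every error in $\tilde z_2$ is therefore at most $\sigma/2$. The replies are then $\sigma$-accurate.

In both cases the total sample count is $O(\iota(G^2+TsLG)/\epsilon^2+KT)$. Substituting $Ts=64F_0/\epsilon$ completes the proof. ∎

**Proof of Corollary 4.7:** Given a bound $F>\epsilon_f$ on the current gap, apply Theorem 4.5 with $\epsilon^2=\alpha F$. This takes $O((m\log V)^{1/3}(L/\alpha)^{2/3})$ rounds. The output has gap at most $\epsilon^2/(2\alpha)=F/2$. Repeat at most $\lceil\log_2(F_0/\epsilon_f)\rceil$ times. ∎

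## C Lower Bound Proofs

The two clients are indexed by $k\in\{0,1\}$ and have equal weights.

### C.1 Auxiliary Lemmas

Fix an integer $I>T$, and let $M$ be the least power of two with $M\ge4(2ETI+1)$. Choose a set $\mathcal U$ of $M$ unit vectors in $\mathbb R^d$, with $d=O(\log M)$, whose pairwise inner products are at most $1/2$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Let $\mathbb B$ be the unit ball of $\mathbb R^d$. A point $\vartheta\in\mathbb B$ *activates* $u\in\mathcal U$ if $\langle u,\vartheta\rangle\ge0.9$. It activates at most one vector, since $\|u+u'\|\le\sqrt3<1.8$ for distinct $u,u'$.

Fix a smooth nondecreasing function $\varphi$ that equals $0$ on $(-\infty,0.9]$ and $1$ on $[0.95,\infty)$. Fix a public vector $u_0\in\mathcal U$ and set $\theta_0=u_0$. Draw $u_1,\dots,u_I$ independently and uniformly from $\mathcal U$. For $\theta=(\theta_1,\dots,\theta_I)\in\mathbb B^I$, define

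$$
\Psi_i(\theta)=-\varphi(\langle u_{i-1},\theta_{i-1}\rangle)\,(1+\langle u_i,\theta_i\rangle),\qquad\Psi^{(k)}=\sum_{i\equiv k\ (\mathrm{mod}\ 2)}\Psi_i,\qquad\Psi=\Psi^{(0)}+\Psi^{(1)} .
$$

We call $\Psi_i$ the $i$-th link. Note that $-2I\le\Psi\le0$.

**Lemma C.1 (One link per round).** *For the client objectives $\Psi^{(0)},\Psi^{(1)}$ on $\mathbb B^I$, every local-oracle protocol outputs a point with $\mathfrak s_\Psi(\theta)\ge0.3$, with probability at least $3/4$.*

**Proof of Lemma C.1:** Fix the protocol's randomness. Consider a truncated run in which queries in round $r=1,\dots,T$ are answered using only the links $i\le r$.

Let $r_k\in\{r-1,r\}$ have parity $k$. In the truncated run, the queries of client $k$ in round $r$ depend only on $u_1,\dots,u_{r_k}$. Each of its omitted links has $i\ge r_k+2$, so $u_{i-1}$ is independent of those queries. Block $i-1$ of a given query therefore activates $u_{i-1}$ with probability at most $1/M$. If it does not, the link and its gradient vanish at the query.

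Likewise, the output of the truncated run is independent of $u_I$, so its last block activates $u_I$ with probability at most $1/M$. All these events together have probability at most $(2ETI+1)/M\le1/4$. Outside them, induction over the queries shows that the true and truncated runs agree, and the output has $\langle u_I,\theta_I\rangle<0.9$.

For such an output, let $i\ge1$ be the first index with $\langle u_i,\theta_i\rangle<0.95$. Then

$$
\nabla_{\theta_i}\Psi=-\big[1+\varphi'(\langle u_i,\theta_i\rangle)(1+\langle u_{i+1},\theta_{i+1}\rangle)\big]u_i ,
$$

where the second term is absent if $i=I$. The bracket is at least one. The normal cone of $\mathbb B$ at $\theta_i$ is either $\{0\}$ or the ray through the unit vector $\theta_i$. Its distance from $u_i$ is at least $\sqrt{1-0.95^2}>0.3$. ∎

A *table* is a map $\zeta:\{1,\dots,I\}\times\mathcal U\to\mathbb R^{d+1}$. Define

$$
\Phi[\zeta](\theta)=-\sum_{i=1}^I\sum_{u\in\mathcal U}\varphi(\langle u,\theta_{i-1}\rangle)\,\big\langle\zeta(i,u),(1,\theta_i)\big\rangle .
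$$

This is linear in $\zeta$. We have $\Psi^{(k)}=\Phi[\zeta^k]$, where $\zeta^k(i,u_{i-1})=(1,u_i)$ for $i\equiv k$ and all other entries are zero.

The Hessian of $\Phi[\zeta]$ is block tridiagonal, and on $\mathbb B^I$ at most one $u$ contributes for each $i$. Hence

$$
\|\nabla^2\Phi[\zeta]\|_{\rm op}\le L_0\max_{i,u}\|\zeta(i,u)\|,\qquad L_0:=\sqrt2\|\varphi''\|_\infty+2\|\varphi'\|_\infty . \tag{6}
$$

Suppose now that $I=Jn$ with $n$ a power of two. Split $\{1,\dots,I\}$ into segments $\mathcal I_1,\dots,\mathcal I_J$ of length $n$. Regard the rows $\chi$ of a Hadamard matrix of order $nM$ as sign functions on $\mathcal I_j\times\mathcal U$.

Let $\mathcal Z$ be a $1/2$-net of the unit sphere of $\mathbb R^{d+1}$ with $|\mathcal Z|\le5^{d+1}$. Every unit vector has inner product at least $1/2$ with a net point, so the convex hull of $\mathcal Z$ contains the ball of radius $1/2$.

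Let $\mathcal V_j$ be the set of triples $v=(j,\chi,z)$ with $z\in\mathcal Z$. To such a triple, assign the table $\zeta_v$ that equals $\chi(i,u)z$ on $\mathcal I_j\times\mathcal U$ and vanishes elsewhere. These tables do not depend on the hidden chain.

**Lemma C.2 (Mixture representation).** *If $\zeta$ is supported on $\mathcal I_j\times\mathcal U$ and $\sum_{i,u}\|\zeta(i,u)\|^2\le1/4$, then $\zeta=\mathbb E\,\zeta_v$ for some distribution on $\mathcal V_j$.*

**Proof of Lemma C.2:** Expand $\zeta=\sum_\chi\chi\,\hat\zeta_\chi$ with $\hat\zeta_\chi\in\mathbb R^{d+1}$. By Cauchy–Schwarz and Parseval,

$$
\sum_\chi\|\hat\zeta_\chi\|\le\Big(nM\sum_\chi\|\hat\zeta_\chi\|^2\Big)^{1/2}=\Big(\sum_{i,u}\|\zeta(i,u)\|^2\Big)^{1/2}\le\frac12 .
$$

We can therefore draw $\chi$ with probabilities $\pi_\chi\ge2\|\hat\zeta_\chi\|$. Given $\chi$, draw $z\in\mathcal Z$ with mean $\hat\zeta_\chi/\pi_\chi$. This is possible because that vector has norm at most $1/2$. ∎

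Finally, consider layer (2) with one-hot inputs and one state per channel. Restrict its weights to the box

$$
A\in[-2/J,-1/J],\qquad\text{entries of }W_\Delta\in[0,1],\qquad\text{entries of }W_B,W_C\in[1,2]. \tag{7}
$$

**Lemma C.3 (The layer records its tokens).** *On the box (7), the layer has memory length at most $2J$. On every string, each partial derivative of $y_{t,v}$ of order at most two in the weights is $O(J^3)$. On a $J$-periodic sequence, $y_{t,v}$ vanishes identically in the weights if $v$ has not appeared by time $t$, and exceeds $0.04$ otherwise.*

**Proof of Lemma C.3:** Every step size lies in $[\log2,\log(1+e)]\subset[0.69,1.32]$. We may thus take $\rho=2^{-1/J}$, which gives $\tau\le2J$. Unrolling the recurrence yields

$$
y_{t,v}=(W_Cx_t)(W_B)_v\sum_{j\le t:\,v_j=v}\Delta_{j,v}\exp\Big(A\sum_{i=j+1}^t\Delta_{i,v}\Big).
$$

Its partial derivatives of order at most two are $O\big(\sum_{l\ge0}(1+l)^22^{-l/J}\big)=O(J^3)$.

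If $v$ has not appeared, the sum is empty. Otherwise, periodicity places an occurrence within the last $J$ positions. All terms are positive, so $y_{t,v}\ge0.69e^{-2.64}>0.04$. ∎

Fix a smooth $\varsigma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0.01]$ and $1$ on $[0.02,\infty)$. On $J$-periodic sequences, $\varsigma(y_{t,v})$ indicates whether $v$ has appeared, and it is locally constant in the layer weights.

### C.2 Proofs of the Lower Bounds

**Proof of Theorem 4.8:** Let $n$ be the least power of two with $I=Jn>T$. Since $J\le T$, we have $I\le2T$. Take the vocabulary $\mathcal V=\bigcup_j\mathcal V_j$. Its size is $IM|\mathcal Z|\le(2ET)^C$.

*The model.* Let $\mathcal W$ be the product of the box (7) and the set $\kappa\mathbb B^I$ of head parameters $w$, where $\kappa>0$ is chosen below. Define

$$
\ell(W,y)=\kappa^2\,\Phi[\bar\zeta_y](w/\kappa),\qquad\bar\zeta_y=\sum_{j=1}^J\frac{\sum_{v\in\mathcal V_j}\varsigma(y_v)\zeta_v}{1+\sum_{v\in\mathcal V_j}\varsigma(y_v)} .
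$$

Every entry of $\bar\zeta_y$ has norm at most one. By (6), the $(w,w)$ block of $\nabla^2\ell_c$ has norm at most $L_0$ for every string $c$.

By Lemma C.3, the mixed block and the block of layer weights have norms at most $\kappa$ and $\kappa^2$ times a fixed polynomial in $V$ and $I$. We can therefore choose $1/\kappa$ polynomial in $ET$ so that Assumption 4.2 holds with $L=2L_0$. The states and the derivatives of $a,b,o,\ell$ are also polynomially bounded, so $\Lambda\le(2ET)^C$. The entire model is independent of $u_1,\dots,u_I$ and may be given to the protocol.

*The data.* Client $k$ draws $v_j\in\mathcal V_j$ independently for $j\le J$, and repeats these tokens periodically. By Lemma C.3, the loss of the resulting sequence is

$$
\mathcal L^S=\kappa^2\sum_{j=1}^J\omega_j\,\Phi[\zeta_{v_j}](w/\kappa),\qquad\omega_j=\frac{S-j+1}{2S}\ge\frac14 .
$$

Its gradient in the layer weights is zero.

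Put $\gamma=1/(8\sqrt{2n})$. The restriction of $(\gamma/\omega_j)\zeta^k$ to segment $j$ has squared norm at most $16\gamma^2\cdot2n=1/4$. By Lemma C.2, we can choose the law of $v_j$ so that $\mathbb E\,\zeta_{v_j}$ equals this restriction. By linearity,

$$
\mathcal L_k=\gamma\kappa^2\,\Psi^{(k)}(w/\kappa),\qquad f=\tfrac12\gamma\kappa^2\,\Psi(w/\kappa).
$$

*The bound.* A protocol for this instance is, after rescaling, a protocol for Lemma C.1. With probability at least $3/4$, it outputs a point with $\mathfrak s_f(\widehat W)\ge0.15\gamma\kappa$. This threshold is inverse polynomial in $ET$. The value $F_0=\gamma\kappa^2I$ bounds the gap at every initial point. Since $I\le2T$ and $n\le2T/J$,

$$
\frac{\mathfrak s_f(\widehat W)^2}{LF_0}\ge\frac{0.15^2\,\gamma}{2L_0I}\ge c\,\frac{\sqrt J}{T^{3/2}}. \qquad ∎
$$

**Proof of Theorem 4.9:** Take $I=T+1$, the vocabulary $\{1,\dots,J\}\times\{0,1\}$, and a parameter set of the same form as above. Draw $\beta\in\{0,1\}^{J-1}$ uniformly and independently of the chain, and put $\beta^k=(k,\beta)$. Client $k$ holds the $J$-periodic sequence with $v_j=(j,\beta^k_j)$.

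For $\xi\in\{0,1\}^J$, define

$$
R_\xi(y)=\prod_{j=1}^J\varsigma\big(y_{(j,\xi_j)}-y_{(j,1-\xi_j)}\big),\qquad\ell(W,y)=\kappa^2\sum_{k=0}^1R_{\beta^k}(y)\,\Psi^{(k)}(w/\kappa).
$$

The functions $R_\xi$ have disjoint closed supports. By (6), the $(w,w)$ block of each $\nabla^2\ell_c$ has norm at most $\sqrt2L_0$. As before, Assumption 4.2 holds with $L=2L_0$ for small $\kappa$. One value of $\kappa$ works for all of the finitely many choices of $\beta$ and the chain.

Lemma C.3 gives

$$
\mathcal L_k=\omega\kappa^2\,\Psi^{(k)}(w/\kappa),\qquad\omega=\frac{S-J+1}S\ge\frac12 ,
$$

with zero gradient in the layer weights. The client oracles thus carry no information about $\beta$.

Consider the run in which every additional evaluation of $\ell$ and its gradient is answered with zero. This run is independent of $\beta$, and Lemma C.1 applies to it. Each evaluated point $y$ lies in the support of $R_{\beta^0}$ or $R_{\beta^1}$ with probability at most $2^{1-J}$. The run therefore differs from the true one with probability at most $2^{J-3}\cdot2^{1-J}=1/4$.

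With probability at least $1/2$, the true output satisfies $\mathfrak s_f(\widehat W)\ge0.15\omega\kappa$. Taking $F_0=\omega\kappa^2(T+1)$ gives $\mathfrak s_f(\widehat W)^2\ge cLF_0/T$. ∎
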